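# Error bounds for strongly monotone mixed quasi-variational inequalities by reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the residual error bound of Khan, Iqbal and Shehu for set-valued mixed quasi-variational inequalities. The operator is assumed strongly monotone and Lipschitz continuous, and the proximal map is assumed to depend on the point with a small enough Lipschitz constant. Once the residual is written in terms of the reflected proximal map, the bound follows from the triangle inequality and a difference of two squares. Skew-symmetry is not needed. The same inequality gives the best constant under these assumptions, and the existence of a unique solution. We deduce bounds by the regularized gap function at feasible points and by the $D$-gap function at all points.

**MSC:** 49J40; 47H05; 90C33

**Keywords:** error bounds; quasi-variational inequality; reflected proximal map; natural residual; gap function

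## 1 Introduction

In a mixed quasi-variational inequality, both the constraint set and a nonsmooth convex term depend on the unknown. Proximal maps turn such a problem into a fixed point equation, and it is natural to ask how well the defect in that equation controls the distance to the solution.

Let $H\neq\{0\}$ be a real Hilbert space and let $A:H\times H\to H$. Let $T,K:H\to2^H$ have nonempty values, with each $K(x)$ closed and convex. Let $f:H\times H\to\mathbb R\cup\{+\infty\}$ be convex in its second argument. The *set-valued mixed quasi-variational inequality problem* (SVMQVIP) asks for $x\in K(x)$ and $u\in T(x)$ such that $f(x,x)<\infty$ and

$$\langle A(u,u),y-x\rangle+f(x,y)-f(x,x)\ge0,\qquad\forall y\in K(x).\tag{1.1}$$

Error bounds have been studied for several special cases.

If $K$ is constant, $f=0$ and the operator is single-valued, (1.1) is the classical *variational inequality*. The residual bound for strongly monotone Lipschitz operators goes back to Pang [2]; see [3, Theorem 2.3.3]. Khanh and Minh [4] sharpened it, and Zhao and Li [5] studied the monotonicity of the residual.

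If a convex term $f(y)$ is added, we obtain the *mixed variational inequality*. Solodov [6] gave bounds for it in terms of the residual, the regularized gap function and the $D$-gap function.

If instead $f=0$ and $K$ moves, we obtain the *quasi-variational inequality*. Its error bounds were studied by Gupta and Mehra [7], and its solvability by Nesterov and Scrimali [8].

Khan, Iqbal and Shehu [1] treated the full problem (1.1). Their central result is the residual bound [1, Theorem 2.2], which comes with a second bound [1, Theorem 2.3] and an existence theorem [1, Theorem 2.1]. Each has its own proof. The first follows Pang's method of adding two variational inequalities, expanding, and estimating the cross terms. The second uses strong monotonicity of the residual, and the third uses a projection iteration.

We replace the three arguments by one. Twice the residual is the difference of two maps, and the first stretches every distance more than the second. The triangle inequality therefore bounds the residual from below. This proves [1, Theorem 2.2] in a few lines, with its constant and its full range of parameters. The other two results follow from the same comparison, in stronger form.

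The reflection is borrowed from the splitting methods of Lions and Mercier [9]. Giselsson [10, Theorem 6.3] found the sharp contraction factor for the reflected resolvent of a strongly monotone Lipschitz operator; it is the ratio $b/a$ in Theorem 2.2 below. Adly and Le [11] and Ramazannejad [12] applied such methods to state-dependent problems, and the projection case of (2.2) occurs in [12]. Our contribution is to use the reflection to prove the error bounds.

Section 2 contains the proof of the main theorem, the best constant and the existence result. Sections 3 and 4 transfer the bound to the regularized gap function and the $D$-gap function. Some auxiliary statements of [1] need correction, and we point these out in remarks.

## 2 Preliminaries and basic facts

**Definition 2.1** For $\theta>0$ and $x,z\in H$, the *proximal map* and its *reflection* are

$$P_x(z)=\arg\min_{y\in K(x)}\Big\{f(x,y)+\frac1{2\theta}\|y-z\|^2\Big\},\qquad N_x(z)=2P_x(z)-z.$$

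As in [1], where $P_x$ is written $P^f_{K(x)}$, we take the minimum to be finite and attained. This is automatic if $f(x,\cdot)$ is lower semicontinuous and finite somewhere on $K(x)$.

**Definition 2.2** We use the following hypotheses from [1].

**(H1)** There are $\alpha,\beta,\mu>0$ such that, for all $x,y\in H$, $u\in T(x)$ and $v\in T(y)$,

$$\langle A(u,u)-A(v,v),x-y\rangle\ge\alpha\|x-y\|^2,$$

$$\|A(u,u)-A(v,v)\|\le\beta\|u-v\|,\qquad M(T(x),T(y))\le\mu\|x-y\|,$$

where $M$ is the Hausdorff distance. We put $L=\beta\mu$.

**(H2)** For the given $\theta$, there is $k\ge0$ with $\|P_x(z)-P_y(z)\|\le k\|x-y\|$ for all $x,y,z\in H$.

Hypothesis (H1) is in force from now on. The proofs in [1] use $\|u-v\|\le\mu\|x-y\|$ for arbitrary selections, which a Hausdorff bound does not give. The first lemma supplies what is needed. It is an instance of the known fact that a monotone set-valued map with a Lipschitz property is single-valued; see [13].

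**Lemma 2.1** *The vector $F(x)=A(u,u)$ is the same for all $u\in T(x)$. The map $F$ is $\alpha$-strongly monotone and $L$-Lipschitz. In particular, $\alpha\le L$.*

*Proof* Let $u,v\in T(x)$ and $h=A(u,u)-A(v,v)$. By the Hausdorff bound, we can choose $v_t\in T(x+th)$ with $v_t\to v$ as $t\downarrow0$. Monotonicity gives $\langle A(v_t,v_t)-A(u,u),h\rangle\ge0$. In the limit this is $-\|h\|^2\ge0$, so $h=0$. Strong monotonicity of $F$ is part of (H1), and $\|F(x)-F(y)\|\le\beta\operatorname{dist}(u,T(y))\le L\|x-y\|$. □

The *natural residual* is $R(x,\theta)=x-P_x(x-\theta F(x))$. By the definition of $N_x$,

$$2R(x,\theta)=\big(x+\theta F(x)\big)-N_x\big(x-\theta F(x)\big).\tag{2.1}$$

The next lemma collects two standard facts.

**Lemma 2.2** *A point $x$ solves (1.1) if and only if $R(x,\theta)=0$. Under (H2),*

$$\|N_x(z)-N_y(w)\|\le\|z-w\|+2k\|x-y\|,\qquad\forall x,y,z,w\in H.\tag{2.2}$$

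*Proof* A point $p\in K(x)$ with $f(x,p)<\infty$ equals $P_x(z)$ exactly when

$$\langle z-p,y-p\rangle\le\theta\big(f(x,y)-f(x,p)\big),\qquad\forall y\in K(x).\tag{2.3}$$

For necessity, compare $p$ with $p+t(y-p)$, use convexity and let $t\downarrow0$. For sufficiency, expand $\|y-z\|^2$ about $p$. With $z=x-\theta F(x)$ and $p=x$, condition (2.3) is (1.1). This proves the first claim.

Let $p=P_x(z)$ and $q=P_x(w)$. Adding (2.3) for $p$ at $y=q$ and for $q$ at $y=p$ gives $\|p-q\|^2\le\langle z-w,p-q\rangle$. This is the same as $\|2(p-q)-(z-w)\|\le\|z-w\|$, so $N_x$ is nonexpansive. Finally, $\|N_x(w)-N_y(w)\|\le2k\|x-y\|$ by (H2). □

We can now prove the main theorem, which is [1, Theorem 2.2] without the skew-symmetry assumption.

**Theorem 2.1** *Assume (H1) and (H2), with $k<\alpha/L$ and $\theta>k/(\alpha-Lk)$. If $x_0$ solves (1.1), then*

$$\|x-x_0\|\le\frac{1+\theta L}{\alpha\theta-(1+\theta L)k}\,\|R(x,\theta)\|,\qquad\forall x\in H.$$

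*Proof* Let $d=x-x_0\ne0$ and $g=\theta(F(x)-F(x_0))$. Subtract (2.1) at $x_0$, where the residual vanishes, from (2.1) at $x$. The triangle inequality and (2.2) give

$$2\|R(x,\theta)\|\ge\|d+g\|-\|d-g\|-2k\|d\|.\tag{2.4}$$

Since $\langle d,g\rangle\ge\alpha\theta\|d\|^2$ and $\|d\pm g\|\le(1+\theta L)\|d\|$,

$$\|d+g\|-\|d-g\|=\frac{4\langle d,g\rangle}{\|d+g\|+\|d-g\|}\ge\frac{2\alpha\theta}{1+\theta L}\|d\|.$$

Hence $\|R(x,\theta)\|\ge\big(\frac{\alpha\theta}{1+\theta L}-k\big)\|d\|$. The conditions on $k$ and $\theta$ say that this coefficient is positive. □

**Remark 2.1** The proofs in [1] sometimes use (2.3) with $f(p,y)-f(p,p)$ in place of $f(x,y)-f(x,p)$. Suppose one defines $P_x$ by that variant and assumes, as in [1], that $f$ is skew-symmetric: $f(p,q)+f(q,p)\le f(p,p)+f(q,q)$. Then the proof of Lemma 2.2 still works, so the theorems of this section hold under either reading.

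Minimizing $\|d+g\|-\|d-g\|$ exactly gives a better constant.

**Theorem 2.2** *Assume (H1) and (H2), and put*

$$a=\sqrt{1+2\alpha\theta+\theta^2L^2},\qquad b=\sqrt{1-2\alpha\theta+\theta^2L^2},\qquad c=c(\theta)=\frac{a-b}2.$$

*If $x_0$ solves (1.1), then*

$$(c-k)\|x-x_0\|\le\|R(x,\theta)\|,\qquad\forall x\in H.\tag{2.5}$$

*Moreover,*

$$c\ge\max\Big\{\frac{\alpha\theta}{1+\theta L},\ \ \alpha\theta-\frac{\theta^2L^2}4,\ \ 1-b\Big\}.\tag{2.6}$$

*Proof* For any $x\ne y$, let $d=x-y$ and $g=\theta(F(x)-F(y))$. Put $s=2\langle d,g\rangle/\|d\|^2$ and $t=1+\|g\|^2/\|d\|^2$, so that $2\alpha\theta\le s\le t\le1+\theta^2L^2$. The expression $\sqrt{t+s}-\sqrt{t-s}$ decreases in $t$ and increases in $s$. Raising $t$ to $1+\theta^2L^2$ and then lowering $s$ to $2\alpha\theta$ gives

$$\|d+g\|-\|d-g\|\ge2c\|d\|.\tag{2.7}$$

The derivation of (2.4) did not use the conditions on $k$ and $\theta$. Thus (2.4) and (2.7) prove (2.5).

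For (2.6), note that $c=2\alpha\theta/(a+b)$ and $a,b\le1+\theta L$, which gives the first bound. Since $\alpha\le L$, we also have

$$a\ge1+\alpha\theta,\qquad1-\alpha\theta\le b\le\tfrac12(1+b^2)=1-\alpha\theta+\tfrac12\theta^2L^2.$$

The upper estimate for $b$ gives the second bound. The lower estimate gives $a+b\ge2$, which is the third. □

**Remark 2.2** The second term in (2.6) yields the bound of [1, Theorem 2.3],

$$\|x-x_0\|\le\frac4{4\alpha\theta-\theta^2L^2-4k}\,\|R(x,\theta)\|,$$

whenever the denominator is positive. The hypothesis $k<1-b$ made there does not ensure positivity. For example, take $\alpha=L=1$, $\theta=1/2$ and $k=15/32$. By the third term in (2.6), the constant $1/(c-k)$ is valid throughout the range $k<1-b$.

The same comparison shows that a solution exists.

**Theorem 2.3** *Assume (H1) and (H2), with $k<c$. Then (1.1) has exactly one solution $x_0$.*

*Proof* The map $B=I+\theta F$ is strongly monotone and Lipschitz. It is bijective, because for each $w$ the map $x\mapsto x-\tau(B(x)-w)$ is a contraction for small $\tau>0$. We may therefore define $S:H\to H$ by $S(B(x))=N_x(x-\theta F(x))$. Take $d$ and $g$ as in (2.7), so that $B(x)-B(y)=d+g$. By (2.2) and (2.7),

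$$\|S(B(x))-S(B(y))\|\le\|d+g\|-2(c-k)\|d\|\le\Big(1-\frac{2(c-k)}{1+\theta L}\Big)\|B(x)-B(y)\|.$$

So $S$ has a unique fixed point. By (2.1), $B(x)$ is fixed by $S$ exactly when $R(x,\theta)=0$. □

**Remark 2.3** By (2.6), Theorem 2.3 contains [1, Theorem 2.1], which assumes $k<1-b$. It also shows that the solution in Theorem 2.1 always exists. For $f=0$, the map $P_x$ does not depend on $\theta$, and taking $\theta$ large recovers the condition $k<\alpha/L$ of [8].

**Remark 2.4** Under (H1) and (H2), the number $c$ cannot be increased. We use a rotation, as in [10]. Let $H=\mathbb C$, viewed as a real plane. Take $T(x)=\{x\}$ and $A(u,v)=\lambda u$, with $\operatorname{Re}\lambda=\alpha$ and $|\lambda|=L$.

For $K\equiv\mathbb R$ and $f=0$, the solution is $0$, we may take $k=0$, and

$$2R(x,\theta)=(1+\theta\lambda)x-\overline{(1-\theta\lambda)x}.$$

On the unit circle the two terms have moduli $a$ and $b$, and they turn in opposite directions. Hence $R(x_*,\theta)=ce$ for some unit vectors $x_*$ and $e$.

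For $0<k\le c$, put $\omega=ke/x_*$ and take

$$K(x)=\mathbb R+i\operatorname{Im}(\omega x),\qquad f(x,y)=-\theta^{-1}\operatorname{Re}(\omega x)\operatorname{Re}y.$$

Then $P_x(z)=\operatorname{Re}z+\omega x$, so (H2) holds and $0$ is still a solution. The residual at $x_*$ becomes $(c-k)e$. Thus equality holds in (2.5), and uniqueness fails at $k=c$.

## 3 Regularized gap functions for SVMQVIP (1.1)

Call $x$ *feasible* if $x\in K(x)$ and $f(x,x)<\infty$. Following Fukushima [14], define

$$G_\theta(x)=f(x,x)-\min_{y\in K(x)}\Phi_\theta(y),\qquad\Phi_\theta(y)=\langle F(x),y-x\rangle+f(x,y)+\frac1{2\theta}\|y-x\|^2.$$

Put $p_\theta=x-R(x,\theta)$. For any $x\in H$, inequality (2.3) with $z=x-\theta F(x)$ rearranges to

$$\Phi_\theta(y)\ge\Phi_\theta(p_\theta)+\frac1{2\theta}\|y-p_\theta\|^2,\qquad\forall y\in K(x).\tag{3.1}$$

The comparisons with the residual in this section and the next are of a standard kind; see [6, 15].

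**Theorem 3.1** *If $x$ is feasible, then $G_\theta(x)\ge\|R(x,\theta)\|^2/(2\theta)$, and $G_\theta(x)=0$ if and only if $x$ solves (1.1).*

*Proof* We have $G_\theta(x)=\Phi_\theta(x)-\Phi_\theta(p_\theta)$. Take $y=x$ in (3.1). If $x$ is a solution, then $p_\theta=x$ and $G_\theta(x)=0$. The converse follows from the inequality and Lemma 2.2. □

Combining this with Theorems 2.2 and 2.3 gives the following bound.

**Corollary 3.1** *Assume (H1) and (H2), with $k<c$, and let $x_0$ be the solution of (1.1). For every feasible $x$,*

$$\|x-x_0\|\le\frac{\sqrt{2\theta\,G_\theta(x)}}{c-k}.$$

**Remark 3.1** By (2.6), this implies [1, Corollaries 3.1 and 3.2] at feasible points, wherever their constants are positive. Those corollaries are stated for all $x\in H$, but feasibility cannot be dropped. For $F=I$, $f=0$, $K\equiv\{0\}$ and $\theta=1/2$, the function $G_\theta$ vanishes identically.

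## 4 Global error bounds for SVMQVIP (1.1)

For $\theta>\psi>0$ and $x\in H$, the *$D$-gap function* is

$$D_{\theta,\psi}(x)=\Phi_\psi(p_\psi)-\Phi_\theta(p_\theta).$$

It equals $G_\theta(x)-G_\psi(x)$ whenever $f(x,x)$ is finite. We use this usual definition [6, 15], which is also described in [1]. The single maximum displayed in [1, (4.1)] is a different quantity.

**Theorem 4.1** *Let $\delta=1/\psi-1/\theta$. For every $x\in H$,*

$$\max\Big\{\delta\|R(x,\psi)\|^2,\ \frac{\theta-\psi}{\theta^2}\|R(x,\theta)\|^2\Big\}\le2D_{\theta,\psi}(x)\le\delta\|R(x,\theta)\|^2.$$

*Proof* We have $\Phi_\psi(y)=\Phi_\theta(y)+\frac\delta2\|y-x\|^2$. The upper bound follows from $\Phi_\psi(p_\psi)\le\Phi_\psi(p_\theta)$. Taking $y=p_\psi$ in (3.1) gives

$$2D_{\theta,\psi}(x)\ge\delta\|R(x,\psi)\|^2+\theta^{-1}\|R(x,\theta)-R(x,\psi)\|^2,$$

which contains the first lower bound. By the triangle and Cauchy–Schwarz inequalities, it also gives $\|R(x,\theta)\|^2\le(\delta^{-1}+\theta)\,2D_{\theta,\psi}(x)$. Since $\delta^{-1}+\theta=\theta^2/(\theta-\psi)$, this is the second lower bound. □

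Together with Theorems 2.2 and 2.3, this yields a bound on the whole space.

**Corollary 4.1** *Assume (H1), and assume (H2) at the parameter $\theta$ with $k<c(\theta)$. Let $x_0$ be the solution of (1.1). Then*

$$\|x-x_0\|\le\frac1{c(\theta)-k}\sqrt{\frac{2\theta^2}{\theta-\psi}}\sqrt{D_{\theta,\psi}(x)},\qquad\forall x\in H.$$

*If instead (H2) holds at the parameter $\psi$ with $k<c(\psi)$, then*

$$\|x-x_0\|\le\frac1{c(\psi)-k}\sqrt{\frac{2\theta\psi}{\theta-\psi}}\sqrt{D_{\theta,\psi}(x)},\qquad\forall x\in H.$$

**Remark 4.1** These are corrected forms of [1, Corollaries 4.1 and 4.2], which pair a constant computed at $\theta$ with the factor $\sqrt{2\theta\psi/(\theta-\psi)}$. That pairing fails as $\psi\downarrow0$ for $F=I$, $f=0$ and $K\equiv H$, where $D_{\theta,\psi}(x)=\frac12(\theta-\psi)\|x\|^2$.

**Remark 4.2** We do not claim [1, Theorems 3.2 and 4.2], which omit (H2) and are false as stated. For $F=I$, $f=0$ and $K(x)=\{x\}$, every point is a solution and both gap functions vanish identically.
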